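# A Sharp Stability Threshold for GRU-ODEs with Input-Driven Vector Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

The DeNOTS paper proves stability, horizon-free error bounds and forgetting for neural CDEs with negative feedback, assuming scalar gates. For the GRU-ODE vector field, its condition holds whenever the recurrent matrix $W$ satisfies $\|W\|_2<1$. We determine how much of this survives with one gate per coordinate. We treat gates that do not depend on the hidden state, with the reset applied after $W$, and take the worst case over gate schedules. As the width $v$ grows, the critical spectral norm is
$$(1+o(1))\sqrt{\ln v/v}.$$
Above it, we construct GRU-ODEs in which a smooth periodic input amplifies small perturbations exponentially. Below it, every matrix is stable. The second statement follows from a width-free criterion: if $\|W\|_F\le F$ and $F\ge2$, then $\|W\|_2\le 2^{-13}F^{-9}e^{-F^2/2}$ suffices. The constant $1/2$ in the exponent is optimal. At a fixed fraction $c<1$ of the critical norm, the worst-case error gain is $v^{c^2/2+o(1)}$, whereas scalar gates give $1+o(1)$.

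## 1 Introduction

Negative feedback (NF) allows a neural CDE to be integrated over a long horizon. Kuleshov et al. (2024) analyse it through the model
$$\dot h=a\,f(x,h)-b\,h,\qquad h\in\mathbb R^v,\tag{1}$$
where $f$ is $L_h$-Lipschitz in $h$ and the gates $a,b$ are scalars. Assuming $aL_h<b$, they obtain input-to-state stability, error bounds independent of the horizon, and forgetting of earlier states (their Theorems 4.4, 4.5 and 4.8).

They apply the model to two vector fields. Anti-NF has $a+b=1$. Sync-NF, the GRU-ODE field of De Brouwer et al. (2019), has $a=b$, so its condition is simply $L_h<1$.

The implemented cells have a separate, time-varying gate for each coordinate. DeNOTS treats this difference as technical. However, vector gates let a network hold some coordinates fixed while it recomputes others many times. We ask how far the scalar theorems extend to such gates, keeping the gates independent of the hidden state as in (1).

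Our contributions are as follows.

- **A construction.** For every $c>1$ and all large $v$, there is a Sync-NF cell with $L_h\le c\sqrt{\ln v/v}$ for which forgetting and both error bounds fail. A simpler example has $L_h\le 2/3$ at width 32, the hidden size used in DeNOTS.
- **A matching stability theorem.** For $c<1$ and large $v$, every recurrent matrix of spectral norm at most $c\sqrt{\ln v/v}$ is stable under all gate schedules. This follows from a criterion in the spectral and Frobenius norms whose exponent is sharp. The usual maximum-norm criteria cover all matrices only up to spectral norm about $v^{-1/2}$.
- **The exponent of the error gain.** Below the threshold, the best gate-independent error constant is $v^{c^2/2+o(1)}$.

For Anti-NF, the scalar argument extends with no loss. Table 1 summarises the comparison.

| Vector field | Gates (independent of $h$) | Stability condition | Source |
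|---|---|---|---|
| Sync-NF | scalar | $L_h<1$ suffices | DeNOTS |
| Anti-NF | vector | $a_iL_h\le b_i-\gamma$, $\gamma>0$, suffices | Prop. 3.3 |
| Sync-NF, width $v\to\infty$ | vector | critical spectral norm $(1+o(1))\sqrt{\ln v/v}$ | Cor. 4.3 |
| Sync-NF, Frobenius norm at most $F\to\infty$ | vector | critical spectral norm $e^{-(1/2+o(1))F^2}$ | Cor. 4.3 |

*Table 1: Stability with scalar and vector gates.*

Section 2 fixes the model. Sections 3 and 4 give the stability theorem and the construction, and Section 5 concludes. Related works are in Appendix A and proofs are in Appendix B.

## 2 Setting

**The Sync-NF cell.** We use the same cell as DeNOTS:
$$\dot h=(1-z)\odot(n-h),\qquad n=\tanh\big(W_{in}x+b_{in}+r\odot(Wh+b_{hn})\big).\tag{2}$$
The update gate $z(t)$ and the reset gate $r(t)$ are measurable signals in $[0,1]^v$ that do not depend on $h$. We call them *input-driven* if they are sigmoids of affine functions of $x(t)$. The candidate $n$ has Lipschitz constant $L_h\le\|W\|_2$. Vector norms are Euclidean throughout.

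**The error equation.** Let $h^*$ solve (2), and let $h$ solve (2) with a numerical deviation $\xi(t)$ added to the right-hand side. Since $0<\tanh'\le1$, the error $\delta=h-h^*$ satisfies
$$\dot\delta=B(t)\big(R(t)W\delta-\delta\big)+\xi(t).\tag{3}$$
Here $B=\operatorname{diag}(1-z)$ and $R$ are measurable diagonal matrices with entries in $[0,1]$. We call any such pair $(B,R)$ a *schedule*, and write $\Phi(t,s)$ for the transition matrix of (3).

**Definition 2.1.** The matrix $W$ is *gate-stable* if $\|\Phi(t,s)\|_2$ is bounded over all schedules and all $t\ge s$.

**Error gain.** An error $e(t)$ in the candidate enters (3) as $\xi=Be$. We measure it by its envelope
$$|e|_*=\Big(\sum_i\sup_t e_i(t)^2\Big)^{1/2}.$$
The *gain* $\Gamma(W)$ is the supremum of $\|\delta(T)\|$ over all $T$, all schedules and all $|e|_*\le1$, with $\delta(0)=0$.

If $B(t)$ is restricted to multiples of the identity and $\|W\|_2<1$, this supremum is at most $1/(1-\|W\|_2)$. That is the DeNOTS constant $a/(b-aL_h)$ at $a=b$ and $L_h=\|W\|_2$.

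## 3 Stability

**Theorem 3.1 (Width-free criterion).** Let $F\ge2$, and let $W$ be a square matrix of any size with
$$\|W\|_F\le F,\qquad \|W\|_2\le 2^{-13}F^{-9}e^{-F^2/2}.\tag{4}$$
Then
$$\Gamma(W)\le56\,F^3e^{F^2/2}.$$
Moreover, for every $\gamma\ge0$ and every schedule with $B(t)\succeq\gamma I$,
$$\|\Phi(t,s)\|_2\le1.01\,e^{-0.99\gamma(t-s)},\qquad t\ge s.\tag{5}$$
In particular, $W$ is gate-stable.

The proof orders the coordinates by the time of their last update. The oldest coordinates carry a share of the squared error that is controlled by their squared row norms. All other coordinates were rewritten while the oldest ones stayed fixed, so they form a smaller instance of the same problem. Iterating this step produces the factor $e^{F^2/2}$.

Under (4), the DeNOTS guarantees take the following form.

**Corollary 3.2.** Suppose (4) holds and $1-z_i(t)\ge\gamma>0$ for all $i,t$. Then any two solutions of (2) approach each other at the rate (5). If $\delta(0)=0$ and $\xi$ is random, then for every $T$,
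$$\mathbb E\|\delta(T)\|^2\le\Big(\frac{1.03}{\gamma}\Big)^2\sup_t\mathbb E\|\xi(t)\|^2,\qquad
\int_0^T\mathbb E\|\delta\|^2dt\le\Big(\frac{1.03}{\gamma}\Big)^2\int_0^T\mathbb E\|\xi\|^2dt.\tag{6}$$
If $b_{in}=b_{hn}=0$, the cell is also input-to-state stable.

Anti-NF needs no condition like (4).

**Proposition 3.3.** Consider (1) with vector signals $a(t),b(t)\in[0,1]^v$ acting coordinatewise, independent of $h$. Suppose $a_i+b_i=1$ and $a_iL_h\le b_i-\gamma$ for all $i,t$, with $\gamma>0$. Then solutions contract at rate $e^{-\gamma t}$, and (6) holds with $1$ in place of $1.03$.

## 4 Instability

### 4.1 From coordinate updates to a GRU

A *single update* is the linear map
$$y_i\leftarrow r\,(Wy)_i,\qquad r\in[0,1],$$
which changes one coordinate and keeps the rest. We call $W$ *destabilisable* if it has zero diagonal and some finite product of single updates has spectral radius greater than $1$.

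**Lemma 4.1.** Let $W$ be destabilisable. Then there are a cell (2) with recurrent matrix $W$, three input channels and input-driven gates, and a smooth periodic input, such that:

1. $h^*\equiv0$ is a solution, and $\|\partial h(t)/\partial h(0)\|_2$ grows exponentially along it;
2. neither bound in (6) holds for all $\xi$ with any constant independent of $T$.

In particular, $W$ is not gate-stable.

The cube $[-1,1]^v$ remains invariant under (2). The instability concerns the sensitivity of the state.

**Example (width 32).** Let $H=(\tfrac12\mathbf 1\mathbf 1^\top-I_4)^{\otimes2}$. This $16\times16$ matrix is orthogonal, and each row has ten entries $1/4$ and six entries $-1/4$. Split the state into a storage layer $P$ and a scratch layer $Q$, and put
$$W=\frac23\begin{pmatrix}0&H\\ I&0\end{pmatrix},\qquad\|W\|_2=\frac23.$$
Start from $P=\mathbf 1$ and $Q=0$. While all $P_j\ge1$, a single update can set $Q_j$ to either $0$ or $2/3$.

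For each $i$ in turn, set $Q_j=2/3$ where $H_{ij}>0$ and $Q_j=0$ elsewhere. Then update $P_i$ to $(2/3)^2\cdot 10/4=10/9$. Finally, clear $Q$. The state has been multiplied by $10/9$, so $W$ is destabilisable.

### 4.2 The sharp threshold

In the example, each row of $H$ reads a scratch pattern prepared for that row. We reach the threshold by repeating this over $\Theta(\ln v)$ layers. Each layer reads several earlier ones, with geometrically decaying weights. The signs are chosen so that these connections use orthogonal subspaces and their spectral norms do not add.

**Theorem 4.2 (Construction).** Fix $c>0$ and $\varepsilon>0$. For all sufficiently large $v$:

1. if $c>1$, there is a destabilisable $v\times v$ matrix with $\|W\|_2\le c\sqrt{\ln v/v}$;
2. there is a $v\times v$ matrix with $\|W\|_2\le c\sqrt{\ln v/v}$ and $\Gamma(W)\ge v^{c^2/2-\varepsilon}$.

**Corollary 4.3 (Sharp thresholds).**

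1. As $v\to\infty$,
$$\inf\{\|W\|_2: W\in\mathbb R^{v\times v}\text{ is not gate-stable}\}=(1+o(1))\sqrt{\ln v/v}.$$
2. As $F\to\infty$, with the width unrestricted,
$$\inf\{\|W\|_2:\|W\|_F\le F,\ W\text{ is not gate-stable}\}=e^{-(1/2+o(1))F^2}.$$
3. For fixed $0<c<1$, as $v\to\infty$,
$$\sup\big\{\Gamma(W):W\in\mathbb R^{v\times v},\ \|W\|_2\le c\sqrt{\ln v/v}\big\}=v^{c^2/2+o(1)}.$$

The transition is abrupt. For fixed $c<1$ and large $v$, no schedule enlarges an initial error by more than one percent. For fixed $c>1$, an initial error in (3) can grow without bound.

## 5 Conclusions

With state-independent vector gates, the scalar NF theory extends to Anti-NF under its own feedback assumption, imposed coordinatewise with a uniform margin. For Sync-NF, no positive width-independent bound on $L_h$ is sufficient. The admissible spectral norm is asymptotically $\sqrt{\ln v/v}$, and the worst-case error gain grows polynomially in $v$ before that threshold is reached.

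**Limitations and Future Work.** The thresholds are asymptotic, and the constants in (4) are too conservative for practical widths. The construction in Theorem 4.2 uses nearly closed gates and $v^{O(\ln v)}$ updates per period. We do not claim that training finds such cells. The stability results do not cover gates that depend on $h$, or the GRU variant that applies the reset before $W$. It would be useful to determine the threshold for a prescribed integration horizon.

## References

- V. Andrieu, P. Bernard, L. Brivadis, L. Praly, C. Wolf. Provable state estimation with recurrent models. arXiv:2611.09217, 2026.
- F. Bonassi, M. Farina, R. Scattolini. On the stability properties of Gated Recurrent Units neural networks. *Systems & Control Letters*, 2021. arXiv:2011.06806.
- T. Carleman. Zur Theorie der linearen Integralgleichungen. *Math. Z.* 9, 1921.
- D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.
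- M. Christ, A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 2001.
- K. Christodoulides, K. M. Deliparaschos, R. Wichman, T. Charalambous. Lightweight gated recurrent unit variants for real-time channel prediction. arXiv:2607.20697, 2026.
- E. De Brouwer, J. Simm, A. Arany, Y. Moreau. GRU-ODE-Bayes: Continuous modeling of sporadically-observed time series. *NeurIPS*, 2019.
- T. Fioratti, R. Marcaccioli, F. Casola. A random-matrix criterion for initializing gated recurrent neural networks. arXiv:2605.10650, 2026.
- S. Kanai, Y. Fujiwara, S. Iwamura. Preventing gradient explosions in gated recurrent units. *NeurIPS*, 2017.
- V. S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. *Autom. Remote Control* 51, 1990. Revised as arXiv:1301.5409.
- I. Kuleshov, E. Romanenkova, V. Zhuzhel, G. Boeva, E. Vorsin, A. Zaytsev. DeNOTS: Stable deep neural ODEs for time series. arXiv:2408.08055, 2024.
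- P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra Appl.* 478, 2015.
- R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.* 12, 1933.
- P. P. Vaidyanathan. *Multirate Systems and Filter Banks*. Prentice Hall, 1993.

## Appendix A. Related works

**Stability of gated networks.** Kanai et al. (2017) and Fioratti et al. (2026) study the Jacobian at a fixed point, which does not control time-varying gates. Bonassi et al. (2021) give global sufficient conditions for the discrete GRU with the reset applied before $W$. For state-independent gates and unrestricted resets, their conditions reduce to $\|W\|_\infty<1$. Spectral constraints on $W$ are used in recent architectures (Christodoulides et al., 2026; Andrieu et al., 2026). We know of no earlier determination of the critical spectral norm for (2).

**Asynchronous iterations.** Zero-one gates turn (3) into an asynchronous iteration with variable row multipliers. Chazan and Miranker (1969) showed that a linear iteration converges under all admissible update orders and delays exactly when the entrywise absolute value $|W|$ has spectral radius below $1$. Without delays, Kozyakin (1990) showed that there is no general algebraic stability criterion.

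A Hadamard matrix scaled to spectral norm $c\sqrt{\ln v/v}$ has both $\|W\|_\infty$ and the spectral radius of $|W|$ equal to $c\sqrt{\ln v}$. Theorem 3.1 therefore covers matrices that violate the Bonassi and Chazan–Miranker conditions by an unbounded factor.

**Techniques.** For nilpotent $N$, Carleman's inequality (1921) gives $\|(I-N)^{-1}\|_2\le e^{(1+\|N\|_F^2)/2}$. Applied to $|W|$, it bounds the gain of a strictly triangular $W$. Theorem 3.1 obtains the same exponent with a small spectral norm in place of triangularity.

Lemma B.1 is the Rademacher–Menshov argument, with a splitting by mass as in Christ and Kiselev (2001). Oswald and Zhou (2015) use a related dimension-free bound for triangular truncation. Assigning different delays to orthogonal subspaces, as in Lemma B.3, is standard for paraunitary filter banks (Vaidyanathan, 1993). The recomputation of scratch layers follows the idea of pebble games.

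## Appendix B. Theory

We write $W_i$ for the $i$-th row of $W$. For a set $S$ of coordinates, $y_S$ is $y$ with the entries outside $S$ replaced by zero.

### B.1 A maximal inequality

**Lemma B.1.** Let $\mathcal C$ be a family of coordinate sets, totally ordered by inclusion. For every vector $y$ and integer $m\ge0$,
$$\Big(\sum_i\max_{S\in\mathcal C}(Wy_S)_i^2\Big)^{1/2}\le\big((m+1)\|W\|_2+2^{-m/2}\|W\|_F\big)\|y\|.$$

*Proof.* Assume $\|y\|=1$. Number the support of $y$ so that each set in $\mathcal C$ meets it in an initial segment $[k]=\{1,\dots,k\}$. Put $s_j=y_1^2+\dots+y_j^2$. For an interval $I\subset(0,1]$, let $y^I$ be the restriction of $y$ to $\{j:s_j\in I\}$.

Given $k$, round $s_k$ up to a multiple $s$ of $2^{-m}$. Then
$$\|y^{(0,s]}-y_{[k]}\|^2\le s-s_k\le2^{-m}.$$
The interval $(0,s]$ is a disjoint union of half-open dyadic intervals, with at most one of each length $2^{-\ell}$, $0\le\ell\le m$. Hence
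$$\max_k|(Wy_{[k]})_i|\le\sum_{\ell=0}^m\Big(\sum_{I\text{ dyadic},\,|I|=2^{-\ell}}(Wy^I)_i^2\Big)^{1/2}+2^{-m/2}\|W_i\|.$$
Take the Euclidean norm over $i$. At each level $\sum_I\|y^I\|^2=1$, so each level contributes at most $\|W\|_2$. ∎

In Sections B.2 and B.3 we assume (4) and put
$$L=2^{-13}F^{-9}e^{-F^2/2},\qquad m=\lceil2\log_2(F/L)\rceil,\qquad\mu=(m+2)L.$$
The constant in Lemma B.1 is then at most $\mu$. Since $\log_2F\le F^2/4$ for $F\ge2$,
$$m+2\le29+20\log_2F+F^2/\ln2\le14F^2.$$
Therefore
$$L\le\mu\le\frac{e^{-F^2/2}}{504F^7}.\tag{7}$$

### B.2 The gain of block updates

A *run* is a sequence $y(0),\dots,y(T)$ with
$$y_i(t+1)=\begin{cases}r_i(t)\,(Wy(t))_i+e_i(t),&i\in S_t,\\ y_i(t),&i\notin S_t,\end{cases}$$
for arbitrary sets $S_t$ and numbers $r_i(t)\in[0,1]$. Its *active set* is $\bigcup_tS_t$. The *mass* of a set $S$ is $\sum_{i\in S}\|W_i\|^2$. A single coordinate has mass at most $L^2$, and the total mass is at most $F^2$.

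**Lemma B.2.** Every run with $y(0)=0$ satisfies $\|y(T)\|\le56F^3e^{F^2/2}|e|_*$.

*Proof.* Fix $N$. Let $G(s)$ be the supremum of $\|y(T)\|$ over runs with $y(0)=0$, $T\le N$, $|e|_*\le1$ and active mass at most $s$. It is finite. Set $G(s)=0$ for $s<0$, and put
$$\eta=\frac1{4F^2},\qquad\theta=\sqrt\eta+L.$$
We first prove that
$$G(s)^2\le\big(1+\theta G(s)\big)^2+G(s-\eta)^2\big(1+2\mu G(s)\big)^2.\tag{8}$$

Take a run counted in $G(s)$, with nonempty active set $S$. Its prefixes are also counted, so $\|y(t)\|\le G(s)$ for every $t$.

Order $S$ by the step of the last update, earliest first, breaking ties arbitrarily. Let $A$ be the shortest initial segment of mass at least $\eta$, or $A=S$ if there is none. Let $C=S\setminus A$.

*The oldest coordinates.* The mass of $A$ is at most $\eta+L^2\le\theta^2$. The last update of $i\in A$ gives
$$|y_i(T)|\le\|W_i\|G(s)+\max_t|e_i(t)|.$$
Thus $\|y_A(T)\|\le1+\theta G(s)$. If $C$ is empty, $\|y(T)\|^2$ is already bounded by the right-hand side of (8).

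*The remaining coordinates.* Otherwise $C$ has mass at most $s-\eta$. Let $\tau$ be the last step that updates a coordinate of $A$. Every coordinate of $C$ is updated at some step $t\ge\tau$. For $\tau\le t\le T$, define
$$C_t=C\cap(S_\tau\cup\dots\cup S_{t-1}),\qquad y^{\rm new}(t)=y_{C_t}(t),\qquad y^{\rm old}(t)=y(t)-y^{\rm new}(t).$$
Then $y^{\rm new}$ is a run that starts from zero at time $\tau$ and ends at $y_C(T)$. Its update sets are $S_t\cap C$, and its forcing is $e+r\odot Wy^{\rm old}$.

The old part satisfies $y^{\rm old}(\tau)=y(\tau)$ and
$$y^{\rm old}(t)=y_A(T)+y_{C\setminus C_t}(\tau),\qquad t>\tau.$$
The sets $C\setminus C_t$, together with the full coordinate set, form a chain. Lemma B.1 gives
$$|Wy^{\rm old}|_*\le\mu\|y(\tau)\|+L\|y_A(T)\|\le2\mu G(s).$$
By homogeneity in the forcing,
$$\|y_C(T)\|\le G(s-\eta)\big(1+2\mu G(s)\big).$$
Since $\|y(T)\|^2=\|y_A(T)\|^2+\|y_C(T)\|^2$, taking the supremum proves (8).

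*Solving the recurrence.* Put
$$\beta=\frac1{8F^3},\qquad g(s)=\min\{\beta,1/G(s)\},\qquad\zeta=\sqrt{1-(\beta+\theta)^2},$$
with $1/0=\infty$. We claim that
$$g(s)\ge\zeta g(s-\eta)-2\mu.$$
This is immediate if $g(s)=\beta$. Otherwise, divide (8) by $G(s)^2$ and use $G(s-\eta)\le1/g(s-\eta)$ to obtain
$$1\le(\beta+\theta)^2+\frac{(g(s)+2\mu)^2}{g(s-\eta)^2},$$
which rearranges to the claim.

Iterate $K=\lfloor F^2/\eta\rfloor+1$ times, starting from $s=F^2$. This reaches a negative argument, where $g=\beta$. Hence
$$g(F^2)\ge\beta\zeta^K-2K\mu.$$

To estimate the first term, let $w=1/(2F^2)\le1/8$ and $\chi=\eta(1+w)^2$. Since $L\le\beta$, we have $(\beta+\theta)^2\le(\sqrt\eta+2\beta)^2=\chi$. Also $(1-\chi)^{-1}\le1+w$ and $K\eta\le F^2(1+w)$. Therefore
$$-\ln\zeta^K\le\frac{K\chi}{2(1-\chi)}\le\frac{F^2}2(1+w)^4\le\frac{F^2}2(1+5w)=\frac{F^2}2+\frac54.$$
As $e^{5/4}<3.5$, this gives $\beta\zeta^K\ge e^{-F^2/2}/(28F^3)$.

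Finally, $2K\le9F^4$, so (7) gives $2K\mu\le e^{-F^2/2}/(56F^3)$. Thus $G(F^2)\le56F^3e^{F^2/2}$, independently of $N$. ∎

### B.3 Stability

*Proof of Theorem 3.1.* First consider an unforced run with arbitrary $y(0)$. Split $y(t)$ into the coordinates not yet updated and the rest. The first part is $y(0)$ restricted to a decreasing chain of sets. The second part is a run from zero, whose forcing has envelope at most $\mu\|y(0)\|$ by Lemma B.1. Lemma B.2 and (7) give
$$\|y(T)\|\le\big(1+56F^3e^{F^2/2}\mu\big)\|y(0)\|\le\Big(1+\frac1{9F^4}\Big)\|y(0)\|\le1.01\|y(0)\|.\tag{9}$$

Next consider the recurrence
$$y(t+1)=y(t)+\tilde B_t\big(R_tWy(t)-y(t)+e(t)\big),\tag{10}$$
where $\tilde B_t$ and $R_t$ are diagonal with entries in $[0,1]$. The final state is affine in each diagonal entry of each $\tilde B_t$ separately. Its norm is therefore maximised when all these entries are $0$ or $1$, in which case (10) is a run. So Lemma B.2 and (9) hold for (10).

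To pass to continuous time, average $B$, $R$ and $e$ over the cells of a fine grid on $[0,T]$. This preserves the ranges of $B$ and $R$ and does not increase $|e|_*$. The averages are uniformly bounded and converge in $L^1$, so the solutions converge. For piecewise constant coefficients the Euler scheme converges, and Euler steps of length at most $1$ have the form (10). This proves the bound on $\Gamma(W)$ and the case $\gamma=0$ of (5).

Now let $B\succeq\gamma I$ and $\xi=0$. The function $u(t)=e^{\gamma(t-s)}\delta(t)$ satisfies
$$\dot u=(B-\gamma I)(RW-I)u+\gamma RWu.$$
The pair $(B-\gamma I,R)$ is a schedule. Variation of constants gives
$$\|u(t)\|\le1.01\|u(s)\|+1.01\gamma L\int_s^t\|u(t')\|\,dt'.$$
Grönwall's inequality and $1.01L\le0.01$ yield (5). ∎

*Proof of Corollary 3.2.* The difference of two solutions solves (3) with $\xi=0$, so (5) applies. If $\delta(0)=0$, then for every realisation of $\xi$,
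$$\|\delta(t)\|\le1.01\int_0^te^{-0.99\gamma(t-s)}\|\xi(s)\|\,ds.$$
The kernel has integral at most $1.03/\gamma$. Minkowski's inequality gives the first bound in (6), and Young's convolution inequality gives the second.

If the biases vanish, then $n=\tanh(W_{in}x)+RWh$ for a diagonal $R$ with entries in $[0,1]$. So $h$ itself solves (3) with $\|\xi\|\le\|W_{in}\|_2\|x\|$, and
$$\|h(t)\|\le1.01e^{-0.99\gamma t}\|h(0)\|+\frac{1.03}\gamma\|W_{in}\|_2\sup_s\|x(s)\|.\qquad∎$$

*Proof of Proposition 3.3.* Since $a_i+b_i=1$, the largest $a_i$ and the smallest $b_i$ occur at the same coordinate. Hence $L_h\max_ia_i-\min_ib_i\le-\gamma$, and
$$\tfrac12\tfrac d{dt}\|\delta\|^2\le-\gamma\|\delta\|^2+\|\xi\|\|\delta\|.$$
Conclude as above, with the kernel $e^{-\gamma(t-s)}$. ∎

### B.4 Realising the updates

*Proof of Lemma 4.1.* Take a product of single updates with spectral radius greater than $1$. The spectral radius is continuous, so this property survives each of the following approximations once it is fine enough.

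First, move every multiplier $r$ into $(0,1)$.

Second, replace the update $(i,r)$ by the unforced flow of (3) over a long interval, with $R=rI$, $B_{ii}=1$ and all other entries of $B$ zero. Because $W_{ii}=0$, the value $(W\delta)_i$ stays constant along this flow. The flow therefore converges to the update as the interval grows.

Third, let $p_1,\dots,p_v$ be equally spaced points on the unit circle. With $\sigma$ the logistic function, define
$$1-z_j=\sigma\Big(\omega\big[\langle(x_1,x_2),p_j\rangle-\cos(\pi/v)\big]\Big),\qquad r_j=\sigma(x_3).$$
The input $(p_i,\sigma^{-1}(r))$ gives the required reset gate, and gives the required $B$ in the limit $\omega\to\infty$. Fix a large $\omega$.

Fourth, repeat this piecewise constant input with its period $\tau$, and mollify it. The coefficients converge in $L^1$ over one period, so the period map converges.

Set $W_{in}=0$ and $b_{in}=b_{hn}=0$. Then $h^*\equiv0$ solves (2), and the linearisation along it is (3) with $R=\operatorname{diag}(r)$. The period map $\Phi(\tau,0)$ has spectral radius greater than $1$, which proves claim 1.

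For claim 2, choose $y$ such that $\Phi(t,0)y$ is unbounded. Since the coefficients of the equation are bounded, this function is also not square-integrable. Let $\xi(t)=\epsilon\,\Phi(t,0)y$ on $[0,\tau]$ and $\xi(t)=0$ afterwards. For every fixed $t\ge\tau$,
$$\lim_{\epsilon\to0}\delta(t)/\epsilon=\tau\,\Phi(t,0)y,$$
and the convergence is uniform on bounded intervals. Either bound in (6), with a constant independent of $T$, would pass to this limit and give a contradiction. ∎

### B.5 The construction

We use two classical facts. A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ (Paley, 1933). By the prime number theorem for arithmetic progressions, the least such order that is at least $N$ equals $(1+o(1))N$.

Normalising that matrix and taking an $N\times N$ submatrix gives a matrix $H_N$ with $\|H_N\|_2\le1$. All its entries have the same absolute value, $(1-o(1))N^{-1/2}$.

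**Lemma B.3.** Fix a power of two $q$ and positive integers $q_1,\dots,q_{d_0}$ with $\sum_dq_d\le q$. Let $n\to\infty$ through multiples of $q\cdot q!$. There are $n\times n$ matrices $U_1,\dots,U_{d_0}$ such that:

1. every row of $U_d$ has $\ell^1$ norm $(1-o(1))\sqrt{nq_d/q}$;
2. for any number of block rows, the block matrix $\mathcal U$ with $U_d$ on its $d$-th subdiagonal and zeros elsewhere satisfies $\|\mathcal U\|_2\le1$.

*Proof.* Write $n=qn'$. Let $u_1,\dots,u_q$ be an orthonormal basis of $\mathbb R^q$ with entries $\pm q^{-1/2}$. Choose disjoint sets $A_d\subset[q]$ of sizes $q_d$, and let $C_d$ be the cyclic shift matrix of order $q_d$. If $\ell$ is the $j$-th element of $A_d$, put $V_\ell=C_d^{\,j}\otimes H_{n'/q_d}$. Define
$$U_d=\sum_{\ell\in A_d}u_\ell u_\ell^\top\otimes V_\ell.$$

For fixed $d$, the supports of the matrices $V_\ell$, $\ell\in A_d$, partition $[n']\times[n']$. So every entry of $U_d$ has absolute value $(1-o(1))q^{-1}\sqrt{q_d/n'}$. Summing the $n$ entries of a row proves claim 1.

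Let $Z$ be the lower shift matrix on the block indices. Then
$$\mathcal U=\sum_d\sum_{\ell\in A_d}Z^d\otimes u_\ell u_\ell^\top\otimes V_\ell.$$
The projections $u_\ell u_\ell^\top$ are mutually orthogonal, so $\mathcal U$ is an orthogonal direct sum of contractions. This proves claim 2. ∎

*Proof of Theorem 4.2.*

**Parameters.** Fix $\kappa\in(0,1/2)$ and $c'\in(0,c)$, to be chosen below. Take $\eta>0$ so small that $\rho:=e^{\kappa\eta}<\sqrt{1+\eta}$. The weights $w_d=\eta(1+\eta)^{-d}$, $d\ge1$, sum to $1$, and
$$\sum_{d\ge1}\sqrt{\eta w_d}\,\rho^{-d}>\sum_{d\ge1}\eta(1+\eta)^{-d}=1.$$
Truncate the sum at a large $d_0$, and put $q_d=\lfloor qw_d\rfloor\ge1$ for a large power of two $q$. Then
$$\sum_{d=1}^{d_0}\sqrt{\eta q_d/q}\;\rho^{-d}>1.\tag{11}$$
None of these choices depends on $v$.

Let $\lambda=c'\sqrt{\ln v/v}$. Let $n$ be the least multiple of $q\cdot q!$ with $\lambda^2n\ge\eta$, and let $J=\lfloor v/n\rfloor-3$. Then $\lambda^2n\to\eta$, so
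$$J=(1+o(1))\frac{c'^2\ln v}\eta,\qquad\rho^{J-d_0}=v^{\kappa c'^2+o(1)}.\tag{12}$$

**The matrix for claim 1.** Since $c>1$, we can choose $\kappa c'^2>1/2$. Use layers $P,Q^+,Q^-,X_1,\dots,X_J$ of size $n$, and leave any remaining coordinates unconnected. With $\alpha=v^{-1/2}$, the nonzero blocks of $W$ are as follows.

| From | To | Block |
|---|---|---|
| $P$ | $Q^\pm$ | $\pm\alpha I$ |
| each of $Q^+,Q^-$ | $X_k$, $k\le d_0$ | $\alpha H_n$ |
| $X_{k-d}$, $1\le d\le d_0$ | $X_k$, $k>d_0$ | $\lambda U_d$ |
| $X_J$ | $P$ | $\alpha H_n$ |

The diagonal is zero. The blocks in the third line form $\lambda\mathcal U$ with some rows set to zero. The other blocks are bounded in number, and each has norm at most $\alpha=o(\lambda)$. Hence $\|W\|_2\le(1+o(1))\lambda\le c\sqrt{\ln v/v}$ for large $v$.

Let $\nu$ be the common $\ell^1$ norm of the rows of $\alpha H_n$. Then $\nu=(1-o(1))\sqrt{n/v}=v^{-o(1)}$. Assign to the coordinates of each scratch layer a *range*:
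$$Q^+:[0,\alpha],\qquad Q^-:[-\alpha,0],\qquad X_k:[-m_k,m_k],\quad m_k=\alpha\nu\rho^{k-d_0}.$$

**Installing values.** Suppose that all coordinates of $P$ are at least $1$. We claim that, for each $0\le k\le J$, any prescribed values within these ranges can be installed in $Q^+,Q^-,X_1,\dots,X_k$. This uses single updates of those layers only, and works whatever their initial contents.

For $k=0$, the input to $Q_i^\pm$ is $\pm\alpha P_i$, and a suitable $r\in[0,1]$ gives the prescribed value.

For $k\ge1$, treat the coordinates $i$ of $X_k$ one at a time. By induction, we can install values in the earlier layers whose signs agree with row $i$, or are all opposite to it. This gives $(Wy)_i$ either desired sign, and absolute value at least $m_k$:

- If $k\le d_0$, the sum $Q^++Q^-$ can be any vector in $[-\alpha,\alpha]^n$. So $|(Wy)_i|$ reaches $\alpha\nu\ge m_k$.
- If $k>d_0$, Lemma B.3 and (11) show that, for large $v$, $|(Wy)_i|$ reaches
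$$(1-o(1))\sum_{d=1}^{d_0}\lambda\sqrt{nq_d/q}\;m_{k-d}\ge m_k.$$

One update with a suitable $r$ now writes the prescribed value into coordinate $i$. Work on earlier layers does not disturb the coordinates of $X_k$ already written. Once $X_k$ is complete, install the prescribed values in the earlier layers. This proves the claim.

Each layer multiplies the number of updates by $O(n)$, so the total is $v^{O(\ln v)}$.

**Closing the loop.** Start with $P=\mathbf 1$ and all other coordinates zero. For each coordinate of $P$ in turn, install values $\pm m_J$ in $X_J$ that match the signs of its row. By (12), its input is then
$$\nu m_J=v^{-1/2+\kappa c'^2+o(1)}\ge2$$
for large $v$. Update it to exactly $2$. All coordinates of $P$ stay at least $1$ throughout.

Finally, clear the scratch layers using $r=0$. With the multipliers fixed at the values just chosen, the product of all these updates is a linear map that doubles the initial vector. This proves claim 1.

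**Claim 2.** Choose $\kappa c'^2>c^2/2-\varepsilon$, and keep only the third line of the table. Allow forcing on the first $d_0$ layers $X_k$, with $|e_i(t)|\le(d_0n)^{-1/2}$ and no forcing elsewhere. Then $|e|_*\le1$.

The rows of these layers are zero, so an update writes $e_i(t)$ directly. The same induction therefore works with $m_k=(d_0n)^{-1/2}\rho^{k-d_0}$. Starting from zero, it installs $m_J\mathbf 1$ in $X_J$. This vector has norm
$$d_0^{-1/2}\rho^{J-d_0}=v^{\kappa c'^2+o(1)}.$$
As in Section B.4, each forced update is a limit of flows of (3) with $\xi=Be$. Hence $\Gamma(W)\ge v^{c^2/2-\varepsilon}$ for large $v$. ∎

### B.6 The thresholds

*Proof of Corollary 4.3.* Let $0<c<1$ and $\|W\|_2\le c\sqrt{\ln v/v}$. Then $\|W\|_F\le F:=c\sqrt{\ln v}$. The spectral bound in (4) equals $v^{-c^2/2+o(1)}$, which exceeds $c\sqrt{\ln v/v}$ for large $v$. By Theorem 3.1, $W$ is gate-stable and $\Gamma(W)\le v^{c^2/2+o(1)}$. Together with Theorem 4.2 and Lemma 4.1, this proves claims 1 and 3.

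The lower bound in claim 2 is Theorem 3.1. For the upper bound, fix $c>1$ and take $v=\lfloor e^{F^2/c^2}\rfloor$. For large $F$, the destabilisable matrix of Theorem 4.2 satisfies
$$\|W\|_F\le c\sqrt{\ln v}\le F,\qquad\|W\|_2\le Fv^{-1/2}=e^{-(1/(2c^2)+o(1))F^2}.$$
Letting $c\downarrow1$ completes the proof. ∎
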